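# A Short Convergence Proof for Perturbed Learning Automata

Claude

*Autonomous unpublished manuscript*

**Abstract—** Chasparis, Shamma and Rantzer introduced learning automata that experiment only near pure strategies, and stated that play converges almost surely to a neighborhood of the stationary points of the mean dynamics. This paper gives a short, self-contained proof under their hypotheses: payoffs are positive, the replicator dynamics have a strict $C^2$ Lyapunov function, and their non-vertex stationary points are bounded away from the boundary. The only probabilistic tool is the convergence of $L^2$-bounded martingales. If the experimentation threshold is close to one and the experimentation rate is then chosen small, play converges to the stationary set itself. For small rates, and uniformly in such thresholds, play also ends in any prescribed neighborhood of the Nash equilibria.

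## I. INTRODUCTION

Agents who learn only from their own payoffs can lock into an action profile that is not a Nash equilibrium. To prevent this, reference [1] lets an agent experiment, with probability at most $\lambda$, once one of its actions has weight above a threshold $\beta$. Its main result [1, Theorem 7.1] concerns the strategy process $x(k)$ and the stationary set $\mathcal S^\lambda$ of the mean dynamics. Under the hypotheses recalled below as Assumption 3.1, Property 5.1 and Assumption 6.1, it states that for $\beta$ close to one and $\lambda>0$ small there is $\delta=\delta(\beta,\lambda)$ such that, almost surely,

1. $\liminf_k\operatorname{dist}(x(k),\mathcal B_\delta(\mathcal S^\lambda))=0$, and
2. $x(k)$ converges to an invariant set in $\mathcal B_\delta(\mathcal S^\lambda)$.

The proof in [1] combines an exit-time theorem [2], the ODE method [3], and a sensitivity analysis of the stationary points whose proof is referred to [4]. It needs the Lyapunov function to have negative drift everywhere outside $\mathcal B_\delta(\mathcal S^\lambda)$. Although the aim is an arbitrarily small neighborhood, this requirement can force $\delta$ to be large (Section VII). The scheme is studied further in [5]. We have not consulted the full text of [5], and our comparisons are with [1].

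In this paper, we replace these three ingredients by one level-crossing lemma. Applied to the given Lyapunov function, it shows that the process either converges to the interior equilibria or remains near a single vertex. Applied to an explicit function at that vertex, it gives convergence to $\mathcal S^\lambda$. The argument does not locate the perturbed stationary points or examine their stability, and it uses no solution of the ODE. It yields 1) and 2) for *every* $\delta>0$ when $\lambda$ is at most a constant times $1-\beta$ (Theorem 6.1). For a prescribed $\delta$, Theorem 6.2 makes the bound on $\lambda$ independent of $\beta$ and places the limit set within $\delta$ of the Nash equilibria.

The devices used here have earlier sources. Level-crossing arguments go back at least to Nurminskii [6]; see also [7, Proposition 6.4]. Closest to our lemma are the analyses of biased gradient methods in [8] and [9, Lemmas 4 and 6]. They bound the oscillation of the objective by the size of its set of nearly critical values, and deduce approximate stationarity. That size is controlled there by Sard-type theorems, whereas here only the finitely many values at the vertices matter. Our function at a vertex is an indefinite version of Krasovskii's Lyapunov function, a quadratic form in the vector field (cf. [10]).

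Sections II and III describe the game and the learning scheme. Section IV proves the level-crossing lemma, and Section V constructs the function at a vertex. Section VI contains the convergence theorems, Section VII applies them to potential games, and Section VIII concludes.

*Notation:*

- $|x|$ and $|x|_\infty$ are the Euclidean and maximum norms, and $\|\cdot\|$ is the Euclidean operator norm.
- $|J|$ is the Lebesgue measure of $J\subset\mathbb R$, and $t_+=\max\{t,0\}$.
- $\mathcal B_r(A)$ is the set of strategy profiles at distance less than $r$ from the point or set $A$.

## II. TERMINOLOGY

*1) Game:* Each agent $i\in\{1,\dots,n\}$ has a finite action set $\mathcal A_i$ and a payoff function $R_i$ on $\mathcal A=\prod_i\mathcal A_i$. Agents with a single action can be deleted, so we take $|\mathcal A_i|\ge2$.

*2) Strategy:* A strategy of agent $i$ is a probability vector on $\mathcal A_i$. Strategy profiles form a product of simplices $\boldsymbol\Delta$. Actions are identified with unit vectors, and action profiles with the set $\boldsymbol\Delta^*$ of vertices.

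*3) Expected payoff and Nash equilibrium:* Let $U_{is}(\sigma)$ be the expected payoff of action $s$ of agent $i$ against $\sigma_{-i}$, and let $u_i(\sigma)=\sum_s\sigma_{is}U_{is}(\sigma)$. The set $\mathcal S_{\rm NE}$ of Nash equilibria is defined by $U_{is}(\sigma)\le u_i(\sigma)$ for all $i,s$. At a vertex $a$, the gains from deviation are
$$d_{is}=R_i(s,a_{-i})-R_i(a),\qquad s\ne a_i .$$
The vertex is a *strict* Nash equilibrium if all of them are negative.

## III. PERTURBED LEARNING AUTOMATA

**Assumption 3.1 (Positive payoffs):** *$R_i(\alpha)>0$ for all $i$ and all $\alpha\in\mathcal A$.*

Let $\beta\in(1/2,1)$ and $\lambda\in[0,1]$, and let $x(0)\in\boldsymbol\Delta$ be arbitrary. In state $x=x(k)$, the agents draw actions $\alpha_i(k)$ independently, with probabilities
$$\sigma_{is}=(1-\zeta_i)x_{is}+\frac{\zeta_i}{|\mathcal A_i|},\qquad \zeta_i=\lambda\,\frac{(|x_i|_\infty-\beta)_+^2}{(1-\beta)^2}.$$
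They then update by
$$x_i(k+1)=\Pi\big[x_i(k)+\epsilon(k)R_i(\alpha(k))\,(\alpha_i(k)-x_i(k))\big],$$
where $\Pi$ is the projection onto the simplex and $\epsilon(k)=1/(k^\nu+1)$ with $\nu\in(1/2,1]$.

Of the step sizes, we use only $\sum\epsilon(k)=\infty$ and $\sum\epsilon(k)^2<\infty$. Of $\zeta_i$, we use only that it vanishes for $|x_i|_\infty\le\beta$, is positive at pure strategies, has a Lipschitz gradient, and satisfies
$$0\le\zeta_i\le\lambda,\qquad|\nabla\zeta_i|\le2\lambda/(1-\beta).\tag{1}$$

For large $k$ the argument of $\Pi$ is a convex combination of $x_i(k)$ and $\alpha_i(k)$, so the projection is inactive. Then
$$x(k+1)-x(k)=\epsilon(k)\big[g^\lambda(x(k))+\xi(k)\big],\qquad|x(k+1)-x(k)|\le M\epsilon(k).\tag{2}$$
Here $M=\sqrt{2n}\max_{i,\alpha}R_i(\alpha)$, the $\xi(k)$ are bounded martingale differences, and the mean field is
$$g^\lambda_{is}(x)=U_{is}(\sigma)\sigma_{is}-u_i(\sigma)x_{is}.\tag{3}$$
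The right side of (3) is a polynomial in $(x,\zeta)$ that depends only on the game. Hence $g^\lambda\to g^0$ as $\lambda\to0$, uniformly in $x$ and $\beta$. The limit is the replicator field $g^0_{is}(x)=x_{is}(U_{is}(x)-u_i(x))$.

## IV. BACKGROUND CONVERGENCE ANALYSIS

Let $L$ be the random set of limit points of $x(k)$. By compactness, $L$ is nonempty and $\operatorname{dist}(x(k),L)\to0$. For a function $F$ on $\boldsymbol\Delta$, write $\dot F=\nabla F^{\mathsf T}g^\lambda$.

**Lemma 4.1 (Level crossing):** *Let $F$ have a Lipschitz gradient. The following hold on almost every path.*

*a) Let $J\subset\mathbb R$ be closed, and suppose that for all large $k$, $\dot F(x(k))>0$ implies $F(x(k))\in J$. If $p\in L$ and $\dot F\le-c$ on $\mathcal B_r(p)$, where $c,r>0$, then $cr\le M|J|$.*

*b) If $\dot F(x(k))\le0$ for all large $k$, then $\dot F=0$ on $L$.*

*Proof:* By (2) and Taylor's formula,
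$$F(x(k+1))-F(x(k))=\epsilon(k)\dot F(x(k))+e(k),$$
where $e(k)=\epsilon(k)\nabla F(x(k))^{\mathsf T}\xi(k)+O(\epsilon(k)^2)$. The series $\sum e(k)$ converges almost surely, being an $L^2$-bounded martingale plus an absolutely convergent series. On this event, put $v(k)=F(x(k))+\sum_{l\ge k}e(l)$. Then $v$ is bounded, and
$$v(k)-F(x(k))\to0,\qquad v(k+1)-v(k)=\epsilon(k)\dot F(x(k)).$$

a) If $\liminf v<t<\limsup v$, then $v(k)\le t<v(k+1)$ for infinitely many $k$. Along these times $\dot F(x(k))>0$ and $F(x(k))\to t$, so $t\in J$. Therefore
$$\limsup v-\liminf v\le|J|.\tag{4}$$
Choose $k_j\to\infty$ with $x(k_j)\to p$, and let $l_j$ be the first time after $k_j$ at which the process is outside $\mathcal B_r(p)$. This time is finite, since otherwise $v\to-\infty$. By (2),
$$v(k_j)-v(l_j)\ge c\sum_{k_j\le k<l_j}\epsilon(k)\ge\frac cM|x(l_j)-x(k_j)|\ge\frac cM\,(r-o(1)).$$
Comparison with (4) gives $cr\le M|J|$.

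b) By continuity, $\dot F\le0$ on $L$. A point $p\in L$ with $\dot F(p)<0$ would contradict a) with $J=\varnothing$. ∎

## V. STATIONARY POINTS

Let $\mathcal S^\lambda=\{x\in\boldsymbol\Delta:g^\lambda(x)=0\}$, and let $\mathcal S_{\rm int}$ be the part of $\mathcal S^0$ in the relative interior of $\boldsymbol\Delta$. The formula for $g^0$ shows that $\boldsymbol\Delta^*\subset\mathcal S^0$ and $\mathcal S_{\rm int}\subset\mathcal S_{\rm NE}$. From now on we impose the standing hypothesis of [1, Property 5.1].

**Property 5.1:** *$\mathcal S^0=\boldsymbol\Delta^*\cup\mathcal S_{\rm int}$, and $\mathcal S_{\rm int}$ is bounded away from the boundary of $\boldsymbol\Delta$.*

### A. Interior points

The set $\mathcal S_{\rm int}$ is compact, and may be empty. Fix $\beta_0\in(1/2,1)$ such that it lies in the relatively open set
$$N=\{x\in\boldsymbol\Delta:|x_i|_\infty<\beta_0\text{ for all }i\}.$$
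Henceforth $\beta\in[\beta_0,1)$. Then $g^\lambda=g^0$ on $N$, and in particular $\mathcal S_{\rm int}\subset\mathcal S^\lambda$.

### B. Vertices

Fix a vertex $a$. Every gain $d_{is}$ is nonzero. Otherwise the whole edge from $a$ to $(s,a_{-i})$ would lie in $\mathcal S^0$, whereas $a$ is isolated in $\mathcal S^0$ by Property 5.1.

Use $z=(x_{is})_{i,\,s\ne a_i}$ as coordinates on $\boldsymbol\Delta$, and let $G=(g^\lambda_{is})_{i,\,s\ne a_i}$ be the mean field in these coordinates. Since $\sum_sg^\lambda_{is}=0$, the zero set of $G$ is $\mathcal S^\lambda$. Define
$$D=\operatorname{diag}(d_{is}),\qquad F_a=-\tfrac12\,G^{\mathsf T}D^{-1}G .$$
The function $F_a$ has a Lipschitz gradient, because each $\zeta_i$ does.

**Lemma 5.1 (Descent near a vertex):** *There is $\eta>0$, depending only on the game, such that for $\lambda\le\eta(1-\beta)$ and every vertex $a$,*
$$\dot F_a\le-\tfrac12|G|^2\quad\text{on }\mathcal B_\eta(a).$$

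*Proof:* For $\lambda=0$ we have $G_{is}=x_{is}(U_{is}-u_i)$, whose Jacobian at $z=0$ is $D$. In general, $G$ is a fixed polynomial in $(z,\zeta)$. By (1) and the chain rule, its Jacobian $G'$ with respect to $z$ satisfies
$$\|D^{-1}G'-I\|\le C\Big(|x-a|+\frac{\lambda}{1-\beta}\Big),$$
where $C>0$ depends only on the game. With $\eta=1/(4C)$ the right side is at most $1/2$. Hence $\dot F_a=-G^{\mathsf T}D^{-1}G'G\le-\frac12|G|^2$. ∎

## VI. CONVERGENCE OF THE PERTURBED DYNAMICS

The remaining hypothesis is [1, Assumption 7.1]. It concerns only the unperturbed field.

**Assumption 6.1:** *There is a $C^2$ function $V:\boldsymbol\Delta\to\mathbb R_+$ such that $\nabla V^{\mathsf T}g^0\le0$, with equality exactly on $\mathcal S^0$.*

### A. Convergence to stationary points

**Lemma 6.1 (Localization):** *Under Assumption 6.1, for each $\rho>0$ there is $\lambda(\rho)>0$ with the following property. If $\beta\in[\beta_0,1)$ and $\lambda\le\lambda(\rho)$, then almost surely either $L\subset\mathcal S_{\rm int}$, or there is a vertex $a$ such that $x(k)\in\mathcal B_\rho(a)$ for all large $k$.*

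*Proof:* Decreasing $\rho$, we may assume that $\mathcal B_\rho(\mathcal S_{\rm int})\subset N$, and that this set and the balls $\mathcal B_\rho(a)$, $a\in\boldsymbol\Delta^*$, are at positive distances from each other.

Choose $c>0$ with $\nabla V^{\mathsf T}g^0\le-2c$ outside $\mathcal B_{\rho/2}(\mathcal S^0)$. Choose a closed neighborhood $J$ of the finite set $V(\boldsymbol\Delta^*)$ with $M|J|<c\rho/2$. The compact set
$$K=\{x\in\boldsymbol\Delta\setminus N:V(x)\notin\operatorname{int}J\}$$
does not meet $\mathcal S^0$. Since $g^\lambda\to g^0$ uniformly, for all $\lambda$ below a bound independent of $\beta$ we have
$$\dot V\le-c\ \text{ outside }\mathcal B_{\rho/2}(\mathcal S^0),\qquad\dot V<0\ \text{ on }K.$$
Also $\dot V\le0$ on $N$, where $g^\lambda=g^0$. Thus $\dot V(x)>0$ implies $V(x)\in J$.

If some $p\in L$ were outside $\mathcal B_\rho(\mathcal S^0)$, Lemma 4.1a) with $r=\rho/2$ would contradict the choice of $J$. So $x(k)\in\mathcal B_\rho(\mathcal S^0)$ for all large $k$. As its steps tend to zero, the process eventually remains in one ball $\mathcal B_\rho(a)$ or in $\mathcal B_\rho(\mathcal S_{\rm int})\subset N$. In the latter case, Lemma 4.1b) gives $\nabla V^{\mathsf T}g^0=\dot V=0$ on $L$, so $L\subset\mathcal S_{\rm int}$. ∎

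**Theorem 6.1 (Convergence to stationary points):** *Under Assumptions 3.1 and 6.1 and Property 5.1, there is $\kappa>0$ such that, for all $\beta\in[\beta_0,1)$ and $0<\lambda\le\kappa(1-\beta)$,*
$$\mathbb P\Big[\lim_{k\to\infty}\operatorname{dist}(x(k),\mathcal S^\lambda)=0\Big]=1 .$$
*In particular, conclusions 1) and 2) of Section I hold for every $\delta>0$.*

*Proof:* Take $\kappa=\min\{\eta,\lambda(\eta)\}$. By Lemma 6.1, either $L\subset\mathcal S_{\rm int}\subset\mathcal S^\lambda$, or the process eventually remains in some $\mathcal B_\eta(a)$. In the second case, Lemmas 5.1 and 4.1b) give $G=0$ on $L$, so again $L\subset\mathcal S^\lambda$. The set $L$ is invariant because it consists of stationary points. ∎

This completes the proof of [1, Theorem 7.1].

### B. Convergence to Nash equilibria

One more application of Lemma 4.1 excludes the vertices that are not equilibria. Here $\lambda$ need not be small relative to $1-\beta$.

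**Theorem 6.2 (Convergence near Nash equilibria):** *Under Assumptions 3.1 and 6.1 and Property 5.1, for each $\delta>0$ there is $\lambda_\delta>0$ such that, for all $\beta\in[\beta_0,1)$ and $0<\lambda\le\lambda_\delta$, almost surely:*

*a) either $L\subset\mathcal S_{\rm int}\subset\mathcal S_{\rm NE}$, or $L\subset\mathcal B_\delta(a)$ for a strict Nash equilibrium $a$;*

*b) $L$ lies in $\mathcal B_\delta(\mathcal S^\lambda)$ and is invariant for $\dot x=g^\lambda(x)$, so that 1) and 2) hold.*

*Proof:* a) Write (3) as
$$g^\lambda_{is}=q_{is}x_{is}+b_{is}\zeta_i,\qquad q_{is}=(1-\zeta_i)U_{is}(\sigma)-u_i(\sigma),\qquad b_{is}=\frac{U_{is}(\sigma)}{|\mathcal A_i|}.$$
By Assumption 3.1, the $b_{is}$ lie between two positive constants. For $s\ne a_i$, we have $q_{is}=d_{is}$ when $x=a$ and $\zeta=0$. Choose $\rho<\delta/2$ and $\lambda_\delta\le\lambda(\rho)$ so small that $|q_{is}-d_{is}|\le|d_{is}|/2$ on the closure of $\mathcal B_\rho(a)$, for every vertex $a$, every $i$ and every $s\ne a_i$. By Lemma 6.1, we need only consider paths that eventually remain in one such ball.

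Suppose that $d_{ij}>0$ for some $i$ and $j\ne a_i$. Take a constant $H>0$ so large that $Hb_{ij}+\sum_{s\ne a_i}d_{is}b_{is}\ge1$ everywhere, and put $F=-Hx_{ij}-\sum_{s\ne a_i}d_{is}x_{is}$. On the closed ball,
$$-\dot F\ \ge\ \zeta_i+\tfrac12\sum_{s\ne a_i}d_{is}^2\,x_{is}\ >\ 0,\tag{5}$$
because the sum vanishes only when $x_i=a_i$, and then $\zeta_i>0$. This contradicts Lemma 4.1b). Hence all gains are negative, and $a$ is a strict Nash equilibrium.

b) For $\lambda\le\kappa(1-\beta)$ this is contained in Theorem 6.1. Two standard arguments cover the general case.

The inclusion is clear if $L\subset\mathcal S_{\rm int}$. Otherwise, let $a$ be the strict equilibrium found in a). On $\mathcal B_\rho(a)$, the continuous map $z\mapsto(-b_{is}\zeta_i/q_{is})_{i,\,s\ne a_i}$ takes values in a cube $\{0\le z_{is}\le C'\lambda\}$, where $C'$ depends only on the game. After decreasing $\lambda_\delta$, this cube lies in $\mathcal B_\rho(a)$. Brouwer's theorem gives a fixed point in the cube, which is a zero of $G$. Since $2\rho<\delta$, we obtain $L\subset\mathcal B_\delta(\mathcal S^\lambda)$.

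For invariance, let $X$ be the piecewise linear curve that takes the value $x(k)$ at time $t_k=\sum_{l<k}\epsilon(l)$. It is Lipschitz by (2). If $x(k_j)\to p\in L$, then by the Arzelà–Ascoli theorem a subsequence of $X(t_{k_j}+\cdot)$ converges locally uniformly to a curve $y:\mathbb R\to L$ with $y(0)=p$. The $L^2$-bounded martingale $\sum\epsilon(k)\xi(k)$ converges almost surely. Summing (2) and passing to the limit therefore gives $y(t)=p+\int_0^tg^\lambda(y(\tau))\,d\tau$. So the solution through $p$ remains in $L$. ∎

## VII. SPECIALIZATION TO POTENTIAL GAMES

**Corollary 7.1 (Potential games):** *Let Assumption 3.1 and Property 5.1 hold, and suppose that a $C^2$ function $f$ satisfies $\partial f/\partial x_{is}=U_{is}$ on $\boldsymbol\Delta$. Then the conclusions of Theorems 6.1 and 6.2 hold.*

*Proof:* As in [1, Proposition 8.1], take $V=\max f-f$. Then
$$\nabla V^{\mathsf T}g^0=-\sum_{i,s}x_{is}\,(U_{is}(x)-u_i(x))^2,$$
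which is nonpositive and vanishes exactly on $\mathcal S^0$. ∎

*Example:* The common-payoff game of Table I shows why Lemma 4.1 must allow positive drift.

|  | A | B |
|---|---|---|
| **A** | 6, 6 | 3, 3 |
| **B** | 7, 7 | 8, 8 |

TABLE I. A game in which experimentation lowers the potential at $(A,A)$.

Action $B$ is strictly dominant for the row agent, and the column agent is not indifferent against either row. Thus $\mathcal S^0=\boldsymbol\Delta^*$, and Property 5.1 holds. By (5) and the uniform convergence of $g^\lambda$, the set $\mathcal S^\lambda$ shrinks to the unique equilibrium $(B,B)$ as $\lambda\to0$. At the opposite vertex $(A,A)$, however, the function $V=8-u_1$ has
$$\dot V=-\frac\lambda2\Big(7+\frac\lambda2\Big)+\frac{3\lambda}2\Big(3+\frac{5\lambda}2\Big)=\lambda+\frac72\lambda^2>0 .$$
So $\dot V$ can be negative throughout the complement of $\mathcal B_\delta(\mathcal S^\lambda)$, as in [1, Lemma 7.1], only if $\delta\ge2-o(1)$. The diameter of $\boldsymbol\Delta$ is $2$.

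## VIII. CONCLUSIONS

Under the hypotheses of [1], a small perturbation can make the Lyapunov function increase only at levels close to its finitely many vertex values. A level-crossing argument then confines the process to the interior equilibria or to the vicinity of one vertex. When $\lambda$ is small relative to $1-\beta$, a quadratic form in the mean field gives convergence to the stationary set itself. Without that relation between the parameters, the process still converges to any prescribed neighborhood of the stationary set and of the Nash equilibria, provided $\beta\ge\beta_0$ and $\lambda>0$ is small enough.
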